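# Consistent estimation of the shape matrix for heavy-tailed data beyond the Marčenko–Pastur range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ observations from the $p$-dimensional independent components model with $\alpha$-regularly varying components and a general well-conditioned shape matrix $\Sigma$, where $p/n\to y$. The spatial-sign covariance matrix is known to obey the Marčenko–Pastur equation for $\alpha\ge2$, and the equation fails for $\alpha<2$. We show that in the second range the high-dimensional noise can be removed altogether. If $\alpha<2$ and $y<1$, then $\Sigma$ can be estimated consistently in operator norm, in polynomial time and without any sparsity assumption. The error is $n^{1/2-1/\alpha}+n^{-1/2}$ up to an arbitrarily small power of $n$, and this exponent is minimax optimal. Consistent estimation is impossible if $y>1$, or if the components have a smooth density and finite variance.

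**MSC2020:** Primary 62H12; secondary 62C20, 60B20.

**Keywords:** Heavy-tailed data, independent components model, minimax rate, random matrix theory, shape matrix.

## 1. Introduction

Principal components, discriminant rules and many other multivariate procedures begin with an estimate of the population covariance or shape matrix. A standard setting for studying such estimates is the independent components model
$$X_i=AZ_i,\quad i=1,\dots,n,\qquad \Sigma=AA^\top,$$
where $A$ is $p\times p$ and the coordinates $Z_{ki}$ of the vectors $Z_i$ are i.i.d. copies of a variable $Z$. The usual choice is $A=\Sigma^{1/2}$.

Suppose that $p/n\to y\in(0,\infty)$ and that the spectral distribution of $\Sigma$ tends to $H$. For standardized $Z$, the spectral distribution of the sample covariance matrix tends to a law different from $H$, whose Stieltjes transform solves
$$m=\int\frac{dH(t)}{t(1-y-yzm)-z}\tag{1}$$
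(Marčenko and Pastur, 1967; Silverstein, 1995). Inverting (1) recovers $H$ (El Karoui, 2008), but it does not recover the matrix $\Sigma$.

For heavy-tailed data, a common substitute is the spatial-sign covariance matrix $\frac pn\sum_iX_iX_i^\top/\|X_i\|^2$ of Locantore et al. (1999). Li et al. (2022) derived (1) for this matrix under slightly more than four moments. Chen and Wang (2025) extended the result to regularly varying $Z$ of index $\alpha\ge2$. They also noted that it fails for $\alpha<2$, where the law of Heiny and Yao (2022) appears already for $\Sigma=I$. Later work on heavy-tailed self-normalized matrices describes fluctuations and outliers for independent coordinates; see, for example, Chen, Pan and Wang (2026) and Li et al. (2026).

For $\alpha<2$, then, the usual link between sample and population is lost. This leads to two questions.

- **Question 1:** For which $(\alpha,y)$ can $\Sigma$ itself be estimated consistently?
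- **Question 2:** What is the optimal rate, and can it be attained in polynomial time?

For smooth populations, and apart from the boundaries $\alpha=2$ and $y=1$, the answer to Question 1 is *exactly when $\alpha<2$ and $y<1$*. For instance, $1.01p$ observations with Cauchy components determine $\Sigma$ in operator norm, whereas $100p$ Gaussian observations do not. For Question 2, the rate is $n^{1/2-1/\alpha}$ when $1\le\alpha<2$ and $n^{-1/2}$ when $\alpha\le1$, up to factors $n^{\varepsilon}$, and a polynomial-time estimator attains it.

The idea is as follows. The large entries of $(Z_{ki})$ form a sparse matrix with singular values of order about $n^{1/\alpha}$, while the entries of order one contribute only $\sqrt n$. If the large entries were known, regressing the data on them would recover $A$. We show that they can be read off from the inner products $\langle X_i,X_j\rangle$.

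The closest earlier results concern independent component analysis. In fixed dimension, Shereshevski, Yeredor and Messer (2001) observed that infinite variance allows rates faster than $n^{-1/2}$. Anderson et al. (2015) gave an algorithm for heavy-tailed components that uses polynomially many observations. For components with more than eight moments, Auddy and Yuan (2023) proved that the minimax rate for the columns of $A$ is $\sqrt{p/n}$, and that low-degree algorithms need about $p^2$ observations. For exactly sparse components, order $p\log p$ observations suffice (Spielman, Wang and Wright, 2012; Adamczak, 2016). None of these results gives consistency when $n/p$ stays bounded.

The paper is arranged as follows. Section 2 collects properties of the truncated data. Section 3 states the main theorems and the three steps of the construction. All proofs are in the Appendix.

## 2. Preliminaries

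### 2.1. Heavy-tailed populations

The scale of $Z$ is unknown, so we normalize by $\operatorname{tr}\Sigma=p$. Our conditions are those of Chen and Wang (2025), except that $A$ need not be symmetric.

- (a) $n\to\infty$ and $p/n\to y\in(0,\infty)$.
- (b) The eigenvalues of $\Sigma$ lie in $[1/c,c]$ for a constant $c>1$.
- (c) $P(|Z|>x)=x^{-\alpha}l(x)$ with $l$ slowly varying, and $\mathbb EZ=0$ if $\alpha>1$.

Let $\mathcal A_p$ be the set of matrices $A$ that satisfy (b) and $\operatorname{tr}\Sigma=p$. Except in the lower bounds, we assume (a)–(c) with $0<\alpha<2$, and we put
$$\kappa=1-\alpha/2,\qquad \rho=n^{1/2-1/\alpha},\qquad r_n=\max(\rho,n^{-1/2}).$$

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $s_{\min}(M)=\min_{\|w\|=1}\|w^\top M\|$. The soft threshold $S_t(x)=\operatorname{sgn}(x)(|x|-t)_+$ acts entrywise.

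"W.h.p." means with probability tending to one. The notation $f\preceq g$ means that, for every fixed $\delta>0$, w.h.p. $f\le n^\delta g$ simultaneously for all indices involved. Everything is proved along an arbitrary sequence $A\in\mathcal A_p$, and therefore holds uniformly in $A$. A *block* is a nonrandom set of $n_1=\lfloor n/\log n\rfloor$ observations.

### 2.2. Truncated random variables

Set $b=\|X_n\|\log^3n$ and make no further use of $X_n$. Choose $a_p^*$ with $pP(|Z|>a_p^*)\to1$. Since $\|Z_n\|^2/(a_p^*)^2$ has a positive stable limit, w.h.p.
$$a_p^*\log^2n\le b\le a_p^*\log^4n.$$
We condition on $X_n$ and treat $b=n^{1/\alpha+o(1)}$ as an arbitrary nonrandom sequence in this range. Define
$$Y_{ki}=b^{-1}Z_{ki}\mathbf 1(|Z_{ki}|\le\sqrt c\,b),\qquad Y=(Y_{ki}),\qquad x_i=AY_i,$$
where $Y_i$ is the $i$th column of $Y$.

Call $i$ *retained* if $\|X_i\|\le b$. In that case $\|Z_i\|\le\sqrt c\,b$, so $x_i=X_i/b$ is observed and $\|x_i\|\le1$. Call $i$ *tame* if $\max_k|Z_{ki}|\le b/\log n$.

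**Proposition 2.1.** *Let $t=n^{-\beta+o(1)}$ be nonrandom, with $0<\beta<1/\alpha$.*

*(i) We have $|\mathbb EY_{11}|+\mathbb EY_{11}^2\preceq1/n$ and $\mathbb E\min(1,|Z|/b)=O(n^{-1/2})$. In particular, $\mathbb E(w^\top Y_i)^2\preceq\|w\|^2/n$ for nonrandom $w$.*

*(ii) An observation is tame with probability $1-o(1)$, and w.h.p. all tame observations are retained. W.h.p., a given set of at least $n_1$ observations contains, for every $k$, $n^{\alpha\beta+o(1)}$ tame indices $i$ with $|Y_{ki}|\ge t$.*

*(iii) Every row and column of $(Z_{ki})$ has $\preceq t^{-\alpha}$ entries of modulus at least $tb$. Moreover, $\sum_i\min(Y_{ki}^2,t^2)\preceq t^{2\kappa}$.*

*(iv) We have $\|Y\|\preceq1$. For a bounded nonrandom diagonal matrix $D$,*
$$DY=S_t(DY)+m\mathbf 1^\top+\Gamma,\qquad\|m\|_\infty\preceq(nt)^{-1},\qquad\|\Gamma\|\preceq t^\kappa,$$
*where $m=\mathbb E[DY_1-S_t(DY_1)]$.*

The next result is the reason that $y<1$ suffices. Let $\mathcal M$ be a nonrandom set of at least $(1+\delta_0)p$ observations, with $\delta_0>0$ fixed. Divide it into a bounded number of nonrandom groups; unless stated otherwise, there is one group. Let $I$ be the retained part of $\mathcal M$, and let $\Pi$ be the projection of $\mathbb R^I$ that subtracts group means. For a matrix $F$ with columns indexed by $I$, define the least squares coefficient
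$$\operatorname{LS}(F)=F\,(x_I\Pi)^+,\qquad x_I=AY_I,$$
where $+$ denotes the pseudoinverse.

**Proposition 2.2.** *We have $1/s_{\min}(Y_I\Pi)\preceq1$. Consequently, simultaneously for all matrices $F,K$ of matching sizes,*
$$\|\operatorname{LS}(F)A-K\|\preceq\|(F-KY_I)\Pi\|.\tag{2}$$

For symmetric entries, without selection or centering, a sharper singular value bound is due to Han (2024). We follow that paper in using the universality theorem of Brailovskaya and van Handel (2024).

### 2.3. Inner products

Let $a_k$ be the $k$th column of $A$, and put
$$u_k=\frac{a_k}{\|a_k\|},\quad\xi_{ki}=\|a_k\|Y_{ki},\quad x_i^{(k)}=x_i-\xi_{ki}u_k,\quad U_{ki}=\langle u_k,x_i\rangle,\quad g_{ij}=\langle x_i,x_j\rangle.$$
Then $x_i=\sum_k\xi_{ki}u_k$, $|\xi_{ki}|\le c$, and $x_i^{(k)}$ is independent of $\xi_{ki}$. The matrix $R=(\langle u_k,u_l\rangle)$ has spectrum in $[c^{-2},c^2]$. Hence $|R_{kl}|\le1-c^{-2}$ for $k\ne l$.

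Fix $\theta=n^{-1/240}$ and $s=\theta^{20}=n^{-1/12}$. Let $\mathcal Z$ be the family of all $u_k$ and all retained $x_j$. Given $z,z'\in\mathcal Z$, call $i$ *regular for $(z,z')$* if neither $z$ nor $z'$ is the $i$th observation and, for every $l$ with $|\langle u_l,z\rangle|\ge s$ and $|\xi_{li}|\ge s$,
$$|\langle x_i^{(l)},z'\rangle|\le s\qquad\text{and}\qquad|\langle x_i^{(l)},u_l\rangle|\le s.$$

**Proposition 2.3.** *Let $\mathcal F$ be a block disjoint from $\mathcal M$. The following hold w.h.p.*

*(i) For every $z,z'\in\mathcal Z$, at most six indices are not regular for $(z,z')$.*

*(ii) If $i\ne j$ are retained and $|g_{ij}|\ge\theta^2/2$, then $|\xi_{ki}U_{kj}|\ge\theta^3$ for some $k$.*

*(iii) For every $k$ there is a set $J\subset\mathcal F$ of 37 retained indices such that, for distinct $i,j\in J$,*
$$|\xi_{ki}|\ge2\theta,\qquad|\langle x_i^{(k)},u_k\rangle|\le s,\qquad|\langle x_i^{(k)},x_j^{(k)}\rangle|\le s.$$
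*Moreover, for each $m\in I$, at most one of the 38 numbers $|U_{km}|$ and $|\langle x_i^{(k)},x_m\rangle|$, $i\in J$, exceeds $s$.*

## 3. Main results

### 3.1. Consistency and the minimax rate

**Theorem 3.1.** *Assume (a)–(c) with $0<\alpha<2$ and $y<1$, and fix $\varepsilon>0$. There is a polynomial-time estimator $\widehat A$, depending only on the data and on $(\alpha,c,y,\varepsilon)$, such that $\widehat\Sigma=\widehat A\widehat A^\top$ satisfies*
$$\sup_{A\in\mathcal A_p}P\big(\|\widehat\Sigma-\Sigma\|>r_nn^\varepsilon\big)\to0.$$
*The same bound holds for $\min_O\|\widehat A-AO\|$, where $O$ ranges over signed permutation matrices.*

The theorem needs neither symmetry nor a density for $Z$. By standard perturbation bounds, the same rate holds for $\Sigma^{-1}$, for every eigenvalue of $\Sigma$, and for every eigenspace separated by a fixed gap.

For the converse we use the loss $p^{-1/2}\|\cdot\|_F$, which is at most the operator norm. Say that a sequence $d_n$ is *unattainable* if
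$$\liminf_{n\to\infty}\ \inf_{\widehat\Sigma}\ \sup_{A=\Sigma^{1/2}\in\mathcal A_p}P\big(p^{-1/2}\|\widehat\Sigma-\Sigma\|_F\ge d_n\big)\ge\tfrac1{10}.$$
Here the estimators may use the law of $Z$ and unlimited computation. Call $Z$ *smooth* if it has a density $f$ such that $\sqrt f$ is absolutely continuous and $\int(1+x^2)\{(\sqrt f)'\}^2dx<\infty$.

**Theorem 3.2.** *Assume (a).*

*(i) If $y>1$, then for every law of $Z$ some positive constant is unattainable.*

*(ii) If $Z$ is smooth and $\mathbb EZ^2<\infty$, then some positive constant is unattainable.*

*(iii) If $Z$ is smooth and satisfies (c) with $\alpha<2$, then $r_nn^{-\varepsilon}$ is unattainable for every $\varepsilon>0$.*

Together, the two theorems answer both questions.

**Corollary 3.3.** *Let $Z$ be smooth and satisfy (c); for example, let $Z$ have Student's $t$-distribution with $\alpha$ degrees of freedom. Suppose $\alpha\ne2$ and $y\ne1$. Then $\Sigma$ can be estimated consistently in operator norm, uniformly over $\mathcal A_p$, if and only if $\alpha<2$ and $y<1$. In that case the minimax rate is $r_nn^{o(1)}$.*

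For infinite variance, the boundaries $\alpha=2$ and $y=1$ remain open. The estimator is a theoretical construction: its running time is a polynomial of high degree, and we make no claim about moderate sample sizes.

### 3.2. Construction of the estimator

The construction has three steps. In each, the rows of the output come in an unknown order, and we label them to match the columns of $A$. Different blocks are disjoint from each other and from $\mathcal M$.

The first step finds groups of observations that share a large component, reconstructs the large entries of $Y$, and applies least squares.

**Proposition 3.1.** *Let $\gamma=\kappa^2/500$. From $\mathcal M$ and one block, one can compute in polynomial time a matrix $V_0$ such that w.h.p.*
$$\|V_0A-D_0\|\le n^{-\gamma},\qquad D_0=\operatorname{diag}(d_{0k}),\quad d_{0k}=\pm\|a_k\|.$$

Grouping observations by their inner products is an idea of Arora, Ge and Moitra (2014) and Agarwal, Anandkumar and Netrapalli (2017), who treat sparse coefficients and nearly orthogonal columns. Here the columns may be strongly correlated, so a different test is needed. We also use the Dantzig selector of Candès and Tao (2007).

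The second step alternates least squares with medians of ratios. The medians are in the spirit of the decoding rule of Charikar, Chen and Farach-Colton (2002).

**Proposition 3.2.** *Fix $0<\eta<1/20$. From $\mathcal M$ and a bounded number of blocks, one can compute in polynomial time a matrix $V$ such that w.h.p.*
$$VA=D+W,\quad D=\operatorname{diag}(d_k),\quad\tfrac1{2\sqrt c}\le|d_k|\le2\sqrt c,\quad W_{kk}=0,\quad\|W\|_{\max}\le n^{-1/\alpha+\eta}.\tag{3}$$

Two problems remain. The scales $d_k$ are unknown, and the small entries of $W$ may line up to give a large operator norm. The third step solves both with characteristic functions. Write $v_k$ for the $k$th row of $V$.

**Proposition 3.3.** *Let $V$ be nonrandom and satisfy (3). From $V$ and one block, one can compute in polynomial time positive numbers $\ell_k$ and functions $f_k$ such that the following hold w.h.p.*

*(i) $\max_k\big|\ell_k|d_k|-|d_1|\big|\le n^{-1/2+6\eta}$.*

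*(ii) Let $I'$ be the retained part of a nonrandom set disjoint from the block, and let $T_{ki}=v_kX_i-f_k(v_kX_i)$ for $i\in I'$. Then, for some vector $\nu$,*
$$\|T-bDY_{I'}-\nu\mathbf 1^\top\|=O(n^{1/2+4\eta}).$$

The functions $f_k$ are a variant of deconvolution kernels (Stefanski and Carroll, 1990). For (i), we combine log-characteristic functions at several frequencies, a device used by Jacod and Todorov (2014) in another problem. The final estimator regresses $T$ on the data. To use all observations it employs cross-fitting, as in Schick (1986).

## Appendix A: Auxiliary lemmas

**Lemma A.1** (Bingham, Goldie and Teugels, 1989; Pitman, 1968). *Assume (c) with $\alpha<2$. As $x\to\infty$,*
$$\mathbb E[Z^2;|Z|\le x]\sim\tfrac\alpha{2-\alpha}x^2P(|Z|>x).$$
*If $\alpha>1$, then $\mathbb E[|Z|;|Z|>x]\le x^{1-\alpha+o(1)}$. If $\alpha\le1$, then $\mathbb E[|Z|;|Z|\le x]\le x^{1-\alpha+o(1)}$. If $\varphi$ is the characteristic function of $Z$, then $-\log|\varphi|$ is regularly varying at $0+$ with index $\alpha$.*

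The moment estimates are Karamata's theorem. The last assertion is Pitman's theorem applied to the difference of two independent copies of $Z$.

**Lemma A.2** (Bernstein's inequality; Tropp, 2012). *Let $M_j$ be independent centered $d_1\times d_2$ matrices with $\|M_j\|\le L$. Let $v=\max(\|\sum\mathbb EM_jM_j^\top\|,\|\sum\mathbb EM_j^\top M_j\|)$. Then*
$$P\Big(\Big\|\sum M_j\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2v+2Lx/3}\Big).$$

**Lemma A.3** (Spectrum universality; Brailovskaya and van Handel, 2024). *Let $M=M_0+\sum_jM_j$, where $M_0$ is nonrandom and the $M_j$ are independent and centered, all are symmetric $d\times d$ matrices, and $\|M_j\|\le L$. Let $G$ be the Gaussian matrix with the same mean and covariance as $M$. Put*
$$v=\|\mathbb E(M-M_0)^2\|,\qquad v_*=\sup_{\|u\|=\|w\|=1}\mathbb E|\langle u,(M-M_0)w\rangle|^2.$$
*With probability at least $1-de^{-x}$, the Hausdorff distance between the spectra of $M$ and $G$ is at most $C\{(v_*x)^{1/2}+(Lvx^2)^{1/3}+Lx\}$, where $C$ is universal.*

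**Lemma A.4** (Gaussian case of Theorem 1 of Tikhomirov, 2016). *For each $\delta>0$ there is $u>0$ with the following property. If $G$ is a $p\times n'$ standard Gaussian matrix with $n'\ge(1+\delta)p$, then $P(s_{\min}(G+M)\le u\sqrt{n'})\to0$ as $n'\to\infty$, uniformly over nonrandom $M$.*

We also use Schur's bound. If a matrix has at most $m$ nonzero entries in each row and column, then its norm is at most $m$ times its largest absolute entry.

## Appendix B: Proofs of the preliminary propositions

### B.1. Proof of Proposition 2.1

Part (i) follows from Lemma A.1 and $b=n^{1/\alpha+o(1)}$, using $\mathbb EZ=0$ when $\alpha>1$. In fact, $\mathbb E\min(1,|Z|/b)\preceq n^{-1/\max(\alpha,1)}$.

Since $b/\log n\ge a_p^*\log n$, we have $pP(|Z|>b/\log n)\to0$. Thus an observation is tame with probability $1-o(1)$. For fixed $i$, the variables
$$(Z_{ki}b^{-1}\log n)^2\,\mathbf 1(|Z_{ki}|\le b/\log n),\qquad k\le p,$$
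lie in $[0,1]$, and their sum has mean $o(1)$ by Lemma A.1. The sum exceeds $c^{-1}\log^2n$ with probability smaller than any power of $n$. Hence w.h.p. all tame observations are retained.

Both $P(|Z|\ge tb)$ and $P(i\text{ is tame},\,|Y_{ki}|\ge t)$ equal $n^{-1+\alpha\beta+o(1)}$. Also, $n\mathbb E\min(Y_{11}^2,t^2)\preceq t^{2\kappa}$. Bernstein's inequality and a union bound now give (iii) and the rest of (ii).

For (iv), $|S_t(x)|\le x^2/t$ gives $\|m\|_\infty\le C(|\mathbb EY_{11}|+\mathbb EY_{11}^2/t)$. The entries of $\Gamma$ are independent, centered, bounded by $2t$, and have variance $\preceq t^{2\kappa}/n$. Lemma A.2 gives $\|\Gamma\|\preceq t^\kappa$. In the same way $\|Y-\mathbb EY\|\preceq1$, and $\|\mathbb EY\|\preceq1$ by (i). ∎

### B.2. Proof of Proposition 2.2

Let $I_0$ be the tame part of $\mathcal M$. Let the columns of $Q$ be an orthonormal basis of the vectors in $\mathbb R^{I_0}$ with zero group sums. W.h.p. $I_0\subset I$, and $Q$ has $n'\ge(1+\delta_0/2)p$ columns. Deleting observations can only decrease a within-group sum of squares, so
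$$s_{\min}(Y_I\Pi)\ge b^{-1}s_{\min}(Z_{I_0}Q).$$

Fix $0<\delta<1/4$ and put $\tau=bn^{-\delta}$. Condition on the positions and values of the entries with $|Z_{ki}|>\tau$. This determines $I_0$ and $Q$. By Proposition 2.1(iii), we may assume that each row and column has at most $n^{\alpha\delta+o(1)}$ such positions. The other entries are i.i.d. and bounded by $\tau$. By Lemma A.1, their variance $\sigma^2$ satisfies
$$h:=\sigma\sqrt n=bn^{-\kappa\delta+o(1)},\qquad\tau/h=n^{-\alpha\delta/2+o(1)}.$$

For a $p\times n'$ matrix $M$, set
$$\mathcal D(M)=\begin{pmatrix}hI_p&M\\M^\top&-hI_{n'}\end{pmatrix}.$$
Its negative eigenvalues are at most $-h$, and its smallest nonnegative eigenvalue is $(h^2+s_{\min}(M)^2)^{1/2}$.

Apply Lemma A.3 to $\mathcal D(Z_{I_0}Q)$, with one summand for each unconditioned entry. We may take $L=2\tau$, $v\le h^2$, $v_*\le4\sigma^2$ and $x=\log^2n$. The spectrum is therefore w.h.p. within $o(h)$ of that of $\mathcal D(M_0+\sigma G'Q)$. Here $M_0$ is the conditional mean of $Z_{I_0}Q$, and $G'$ is a standard Gaussian matrix $G$ with the conditioned positions set to zero.

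Schur's bound gives $\|G-G'\|\preceq n^{\alpha\delta}$, and $\alpha\delta<1/2$. Since $GQ$ is standard Gaussian, Lemma A.4 gives $s_{\min}(M_0+\sigma G'Q)\ge h/C$ w.h.p. The Gaussian model thus has no spectrum in $(-h,h\sqrt{1+C^{-2}})$. It follows that $s_{\min}(Z_{I_0}Q)\ge h/(2C)$ w.h.p. As $\delta$ is arbitrary, the first assertion is proved.

Inequality (2) follows from the identity
$$\operatorname{LS}(F)A-K=(F-KY_I)\Pi\,(Y_I\Pi)^+.\qquad∎$$

### B.3. Proof of Proposition 2.3

Let $z$ be nonrandom with $\|z\|\le1$. By Proposition 2.1(i) and Chebyshev's inequality, each of $|\xi_{li}|$, $|\langle x_i,z\rangle|$ and $|\langle x_i^{(l)},z\rangle|$ is at least $s$ with probability at most
$$\pi_n=n^{-1+o(1)}s^{-2}=n^{-5/6+o(1)}.$$
The same holds for $|\langle x_i^{(l)},x_j^{(l)}\rangle|$ with $i\ne j$, because $\mathbb E\|x_j^{(l)}\|^2\preceq1$.

(i) Condition on the at most two observations that define $z$ and $z'$. At most $c^2s^{-2}$ indices $l$ satisfy $|\langle u_l,z\rangle|\ge s$. Since $\xi_{li}$ and $x_i^{(l)}$ are independent, each remaining $i$ fails to be regular with probability at most $2c^2s^{-2}\pi_n^2=n^{-3/2+o(1)}$. These events are independent, so five of them occur with probability at most $n^{-5/2+o(1)}$. There are $O(n^2)$ pairs $(z,z')$.

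(ii) Condition on a retained observation $j$, and consider
$$\sum_k\xi_{ki}U_{kj}\mathbf 1(|\xi_{ki}U_{kj}|<\theta^3).$$
The terms are independent and bounded by $\theta^3$. The variance of the sum is $\preceq1/n$, and its mean has modulus $\preceq n^{-1/2}+n^{-1}\theta^{-3}$. By Bernstein's inequality, w.h.p. all these sums have modulus less than $\theta^2/2$. Without the indicators the sum equals $g_{ij}$, which proves (ii).

(iii) W.h.p., for every $k$, at most $n^{1/6+o(1)}$ indices $m\in I$ satisfy $|U_{km}|>s$. Also, at least $n^{\alpha/300}$ indices $i\in\mathcal F$ satisfy $|\xi_{ki}|\ge2\theta$ and $|Z_{ki}|\le b/\log n$.

Fix $k$. Condition on the observations in $\mathcal M$ and on the $k$th row of $(Z_{ki})$, and assume that these two properties hold for $k$. Divide the latter indices into disjoint sets of size 37. Each set consists of tame observations with probability $1-o(1)$. It violates one of the other requirements with probability at most
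$$C(\pi_n+n^{1/6+o(1)}\pi_n+n\pi_n^2)=o(1).$$
The sets are conditionally independent, so all of them fail with probability at most $2^{-\lfloor n^{\alpha/300}/37\rfloor}$. A union bound over $k$ and Proposition 2.1(ii) complete the proof. ∎

## Appendix C: Proofs of the upper bound

### C.1. Proof of Proposition 3.1

**The test.** Enumerate all pairs $(J,\lambda)$ in which $J$ is a set of 37 retained indices of the block, and $\lambda\in(s\mathbb Z)^J$ satisfies $\theta\le|\lambda_i|\le2$. There are polynomially many pairs. Accept a pair if both of the following hold.

- (T1) $|g_{ij}-\lambda_i\lambda_j|\le10s$ for all distinct $i,j\in J$.
- (T2) For every $m\in I$, either at most one $i\in J$ has $|g_{im}|>\theta^4$, or $|\lambda_jg_{im}-\lambda_ig_{jm}|\le10s$ for all $i,j\in J$.

For an accepted pair, define
$$L_{J,\lambda}(z)=\operatorname*{median}_{i\in J}\frac{\langle x_i,z\rangle}{\lambda_i}.$$
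We work on the events of Propositions 2.1 and 2.3.

**Every accepted pair represents a column.** We claim that there are an index $k$ and a sign $\sigma$ such that
$$L_{J,\lambda}(z)=\sigma\langle u_k,z\rangle+O(\theta^{15})\qquad\text{for all }z\in\mathcal Z.\tag{4}$$

Fix $j\in J$, and let $J_1$ consist of the members of $J$ that are regular for $(x_j,x_j)$. Take $i\in J_1$. By (T1) and Proposition 2.3(ii), some $l=l(i)$ satisfies $|\xi_{li}U_{lj}|\ge\theta^3$. Both factors exceed $s$ in modulus, so regularity gives
$$U_{li}=\xi_{li}+O(s),\qquad g_{ij}=\xi_{li}U_{lj}+O(s).$$
Therefore
$$U_{li}U_{lj}=\lambda_i\lambda_j+O(s).\tag{5}$$
Since $|U_{li}|,|U_{lj}|\le1$, both are at least $\theta^2/2$.

By Propositions 2.1(ii) and 2.3(i), some $m\in I$ with $|\xi_{lm}|\ge\theta$ is regular for all 37 pairs $(u_l,x_h)$, $h\in J$. For this $m$,
$$g_{hm}=\xi_{lm}U_{lh}+O(s),\qquad h\in J.$$
In particular $|g_{im}|,|g_{jm}|>\theta^4$, so the second alternative in (T2) holds. With $\zeta=U_{lj}/\lambda_j$, it yields $U_{lh}=\zeta\lambda_h+O(s\theta^{-2})$ for all $h\in J$. Substitution in (5) gives $\zeta^2=1+O(s\theta^{-4})$. Thus, for a sign $\sigma_i$,
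$$U_{l(i)h}=\sigma_i\lambda_h+O(\theta^{16})\qquad\text{for all }h\in J.\tag{6}$$

Now fix $i_0\in J_1$ and put $k=l(i_0)$, $\sigma=\sigma_{i_0}$. Let $J_2$ consist of the members of $J_1$ that are also regular for $(x_j,u_k)$. For $i\in J_2$ and $l=l(i)$, regularity gives $U_{ki}=U_{li}R_{lk}+O(s)$. By (6), both $|U_{ki}|$ and $|U_{li}|$ equal $|\lambda_i|+O(\theta^{16})$. Hence $|R_{lk}|=1+O(\theta^{15})$, which forces $l=k$. Consequently
$$\xi_{ki}=\sigma\lambda_i+O(\theta^{16}),\qquad i\in J_2.$$
If $i\in J_2$ is also regular for $(u_k,z)$, then $\langle x_i,z\rangle/\lambda_i=\sigma\langle u_k,z\rangle+O(\theta^{15})$. We have excluded at most 18 of the 37 indices, so the median satisfies (4).

**Every column is represented.** Given $k$, take $J$ from Proposition 2.3(iii), and let $\lambda_i$ be the grid point nearest to $\xi_{ki}$. Since $|\xi_{ki}|\le|U_{ki}|+s\le1+s$, this pair is among those enumerated. Expanding $x_i=\xi_{ki}u_k+x_i^{(k)}$ gives (T1).

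For (T2), suppose first that $|U_{km}|>s$. Then $|g_{im}-\lambda_iU_{km}|\le2s$ for all $i\in J$, and the second alternative holds. Otherwise all but at most one $i\in J$ have $|g_{im}|\le3s$, and the first holds. The pair is thus accepted. As $L_{J,\lambda}(u_k)=1+O(s/\theta)$, its index in (4) is $k$.

**The matrices $R$ and $U$.** Consider two accepted pairs, with indices $k,k'$ and signs $\sigma,\sigma'$. Two applications of (4) give
$$\operatorname*{median}_{i\in J'}\frac{L_{J,\lambda}(x_i)}{\lambda_i'}=\sigma L_{J',\lambda'}(u_k)+O(\theta^{14})=\sigma\sigma'R_{kk'}+O(\theta^{14}).\tag{7}$$
The left side is observable, and its modulus exceeds $1-\theta$ exactly when $k=k'$. We can therefore keep exactly one pair for each $k$.

Replace $(u_k,\xi_{ki})$ by $(\sigma u_k,\sigma\xi_{ki})$, where $\sigma$ is the sign of that pair. The norms estimated below are unaffected, and now $\xi=D_0Y$. By (4) and (7), we have observable matrices with
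$$\|\widehat R-R\|_{\max}+\|\widehat U-U_I\|_{\max}=O(\theta^{14}),\qquad U=R\xi.$$

**The large entries.** For $m\in I$, solve the linear program
$$\widehat\xi_m\in\arg\min\{\|q\|_1:\ \|\widehat Rq-\widehat U_m\|_\infty\le\theta^5\}.$$
Let $t_1=\theta^5/\log^2n$ and $q^*=S_{t_1}(\xi_m)$. Since $\|\xi_m\|\le c$, Proposition 2.1(iii) and the Cauchy–Schwarz inequality give $\|q^*\|_1\preceq\theta^{-5\alpha/2}$. In particular, $\|q^*\|_1\le\theta^{-5}$ w.h.p.

Each coordinate of $R(\xi_m-q^*)$ is a sum of independent terms bounded by $t_1$. Its variance is $\preceq1/n$, and by Proposition 2.1(iv) its mean has modulus $\preceq n^{-1/2}/t_1$. Bernstein's inequality gives $\|R(\xi_m-q^*)\|_\infty\le\theta^5/2$ for all $m$, w.h.p. So $q^*$ is feasible.

It follows that $\Delta=\widehat\xi_m-q^*$ satisfies $\|\Delta\|_1\le2\|q^*\|_1$ and $\|R\Delta\|_\infty\le2\theta^5+O(\theta^9)$. Therefore
$$\|\Delta\|^2\le c^2\|R\Delta\|_\infty\|\Delta\|_1\preceq\theta^{5\kappa}.$$
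With $t=\theta^{\kappa/2}$, we conclude that $\|\widehat\xi-\xi_I\|_{\max}\le t^4$ w.h.p.

**Regression.** Put $V_0=\operatorname{LS}(S_t(\widehat\xi))$. The matrix $S_t(\widehat\xi)-S_t(\xi_I)$ has entries of modulus at most $t^4$, and it vanishes where $|\xi_{ki}|<t/2$. By Proposition 2.1(iii) and Schur's bound, its norm is $\preceq t^{4-\alpha}$. Proposition 2.1(iv) gives $\|(S_t(\xi_I)-\xi_I)\Pi\|\preceq t^\kappa$. By (2),
$$\|V_0A-D_0\|\preceq t^\kappa=n^{-\kappa^2/480}.\qquad∎$$

### C.2. Proof of Proposition 3.2

Put $\beta=\alpha\eta/10$ and $\delta=\min(\kappa\beta/10,\gamma/3)$. We update all rows in parallel, starting from the rows of $V_0$. For the current $k$th row $v$, write
$$vA=de_k^\top+w,\qquad w_k=0.$$
Suppose that $\|w\|=O(\epsilon)$, where $\epsilon$ is a known power of $n$ with $\rho\le\epsilon\le n^{-\gamma}$. Initially $\epsilon=n^{-\gamma}$. There will be a bounded number of updates, each changing $d$ by $O(n^{-\gamma})$. Hence $|d|$ stays in the range required by (3).

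**Median update.** Let $\mu\ge\epsilon n^{-1/2+2\delta}$. Take a new block and condition on all data used so far. For $l\ne k$, let $J_l$ consist of the retained $i$ in this block with $|(V_0x_i)_l|\ge n^{-\delta}$. Set
$$q_l=\operatorname*{median}_{i\in J_l}\frac{vx_i}{(V_0x_i)_l},\qquad q_k=0.$$
For retained $i$ we have $(V_0x_i)_l=d_{0l}Y_{li}+O(n^{-\gamma})$. Thus every $i\in J_l$ has $|Y_{li}|\ge n^{-\delta}/C$, and $|J_l|\ge n^{\alpha\delta+o(1)}$ by Proposition 2.1(ii).

The variable $\zeta_i=vx_i-w_lY_{li}$ is independent of $Y_{li}$, and
$$P(|\zeta_i|>\epsilon n^{-1/2+\delta})\preceq n^{-\alpha\delta}+n^{-2\delta}.$$
The first term comes from $dY_{ki}$, because $\epsilon n^{-1/2}\ge n^{-1/\alpha}$. The second comes from Chebyshev's inequality for the rest of $\zeta_i$.

The number of indices with both $|Y_{li}|\ge n^{-\delta}/C$ and $|\zeta_i|>\epsilon n^{-1/2+\delta}$ is therefore binomial with mean $\preceq1$, and so is itself $\preceq1$. These indices form a minority of $J_l$. Hence, w.h.p. for all $k\ne l$,
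$$|d_{0l}q_l-w_l|\le C(n^{-\gamma/2}|w_l|+\mu),\tag{8}$$
where $C$ depends only on $c$.

Let $\widehat q=S_{C_1\mu}(q)$, where $C_1=C_1(c)$ is so large that $\widehat q_l=0$ whenever $|w_l|\le2\mu$. Write $r=S_\mu(w)$. Then (8) gives, for some $C_2=C_2(c)\ge1$,
$$|\widehat q_l|\le C|r_l|,\qquad|w_l-d_{0l}\widehat q_l|\le C_2\mu+Cn^{-\gamma/2}|r_l|.$$
Define $v'=v-\widehat qV_0$, with error $w'$. Since $\|V_0A-D_0\|\le n^{-\gamma}$,
$$\|v'A-vA\|\le C\|r\|=O(\epsilon),\qquad\|S_{C_2\mu}(w')\|\le Cn^{-\gamma/2}\|S_\mu(w)\|.$$

Perform this update $\lceil1/\gamma\rceil$ times. Start from $\mu=\epsilon n^{-1/2+2\delta}$ and multiply $\mu$ by $C_2$ each time. At the end, the part of $w$ above the threshold has norm $O(\epsilon n^{-1/2})$. Thus
$$\|w\|_\infty\le\mu_*:=\epsilon n^{-1/2+3\delta}.\tag{9}$$

**Regression update.** Assume (9). Put $t=\mu_*n^{2\beta}$ and
$$v'=\operatorname{LS}(S_t(vx_I)).$$
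The following estimates are deterministic on the events of Propositions 2.1 and 2.2. It is therefore harmless that $v$ depends on $\mathcal M$.

Apply Proposition 2.1(iv) at level $t_0=n^{-\beta}$:
$$wY_I=\big[wS_{t_0}(Y_I)+(wm)\mathbf 1^\top\big]+w\Gamma_I.$$
For retained $i$, $\|S_{t_0}(Y_i)\|_1\le\|Y_i\|^2/t_0\le c/t_0$. So the entries of the bracket are $\preceq\mu_*n^\beta$, and hence at most $t$. The last term has norm $\preceq\sqrt n\,\mu_*n^{-\kappa\beta}$.

The map $S_t$ is 1-Lipschitz, and $|S_t(a+f)-a|\le2\min(|a|,t)$ whenever $|f|\le t$. Take $a=dY_{ki}$ and use Proposition 2.1(iii) and (2). This gives
$$\|v'A-de_k^\top\|\preceq t^\kappa+\epsilon n^{3\delta-\kappa\beta}.\tag{10}$$

**Iteration.** Write $\epsilon=\rho n^x$. Since $(\rho n^{-1/2})^\kappa=\rho$, the right side of (10) is at most
$$\rho\big(n^{\kappa x+3\beta}+n^{x-0.7\kappa\beta}\big).$$
If $x\ge0.8\eta=8\beta/\alpha$, then $\kappa x+3\beta\le x-\beta$. One round of median updates followed by a regression update then replaces $x$ by $x-\kappa\beta/2>0$. After a bounded number of rounds, $x<0.8\eta$. One more round of median updates and (9) give $\|w\|_\infty\le n^{-1/\alpha+\eta}$. ∎

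### C.3. Proof of Proposition 3.3

In this proof $X$, $Z_k$ and $Y_k$ refer to a generic observation and its components. Put
$$N_k=b\sum_lW_{kl}Y_l,\qquad\omega=n^{-3\eta},\qquad M=\lceil1/\eta\rceil.$$
The variable $N_k$ is independent of $Z_k$. Its summands, its mean and its standard deviation are all $\preceq n^\eta$ in modulus. By Bernstein's inequality, $P(|N_k|>n^{2\eta})$ is smaller than any power of $n$. Since $|N_k|$ is bounded by a power of $n$, also $\mathbb E|N_k|^j=O(n^{2\eta j})$ for each fixed $j$.

**A factorization.** On the block, compute
$$\widehat\varphi_k(t)=\frac1{n_1}\sum_i(1-\|X_i\|/b)_+\,e^{\mathrm itv_kX_i}.$$
Let $\chi_k=(1-\|X-Z_ka_k\|/b)_+$ and $h_k(t)=\mathbb E[\chi_ke^{\mathrm itN_k}]$.

Replacing the weight $(1-\|X\|/b)_+$ by $\chi_k$ changes the expectation by at most $C\mathbb E\min(1,|Z|/b)=O(n^{-1/2})$. On $\{\chi_k\ne0\}$ we have $v_kX=d_kZ_k+N_k$, and $(\chi_k,N_k)$ is independent of $Z_k$. The summands of $\widehat\varphi_k$ are bounded by one and are $O(b)$-Lipschitz in $t$. Bernstein's inequality on a polynomially fine grid therefore gives
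$$\sup_{|t|\le1}|\widehat\varphi_k(t)-\varphi(d_kt)h_k(t)|\preceq n^{-1/2}.\tag{11}$$

Since $b/a_p^*\to\infty$, we have $h_k(0)\to1$ uniformly in $k$. Also $|h_k^{(j)}|=O(n^{2\eta j})$. Thus, on any interval $|t|\le C\omega$, we have $h_k=1+o(1)$, and the $j$th derivatives of $1/h_k$ and $\log|h_k|$ are $O(n^{2\eta j})$.

**Proof of (i).** Define a polynomial and a linear operator by
$$P(z)=\sum_jP_jz^j=\prod_{m=0}^M\frac{z-4^m}{2^\alpha-4^m},\qquad(\mathcal LF)(t)=\sum_jP_j\int_t^{2t}F(2^jx)\frac{dx}x.$$
Since $P(4^m)=0$, the operator $\mathcal L$ annihilates even polynomials of degree at most $2M$. The function $\log|h_k|$ is even. By Taylor's theorem, on $|t|\le C\omega$ it differs from such a polynomial by $O(n^{-\eta(2M+2)})=O(n^{-2})$.

Let $\psi=-\log|\varphi|$, $\Psi=\mathcal L\psi$ and $\widehat\Psi_k=\mathcal L(-\log|\widehat\varphi_k|)$. By (11),
$$\sup_{0<t\le C\omega}|\widehat\Psi_k(t)-\Psi(|d_k|t)|\preceq n^{-1/2}.\tag{12}$$
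Riemann sums with polynomially many points evaluate $\widehat\Psi_k$ within this accuracy.

By Lemma A.1 and $P(2^\alpha)=1$, for $t$ of order $\omega$,
$$t\Psi'(t)=\sum_jP_j\{\psi(2^{j+1}t)-\psi(2^jt)\}\sim(2^\alpha-1)\psi(t)=n^{-3\alpha\eta+o(1)}.\tag{13}$$
Choose $\ell_k$ to minimize $|\widehat\Psi_k(\ell\omega)-\widehat\Psi_1(\omega)|$ over a grid of mesh $1/n$ in $[1/(4c),4c]$. This interval contains $|d_1/d_k|$. Comparison with the nearest grid point and (12) give
$$|\Psi(\ell_k|d_k|\omega)-\Psi(|d_1|\omega)|\preceq n^{-1/2}.$$
By (13), $\big|\ell_k|d_k|-|d_1|\big|\preceq n^{-1/2+3\alpha\eta}$. This proves (i).

**Proof of (ii).** Choose real $c_0,\dots,c_M$ such that $\sum_jc_jQ(j)=Q'(0)$ for all polynomials $Q$ of degree at most $M$. Define
$$f_k(x)=\frac1\omega\operatorname{Im}\sum_{j=0}^Mc_j\,e^{\mathrm ij\omega x}\frac{\widehat\varphi_k(0)}{\widehat\varphi_k(j\omega)}.$$
Condition on the block and assume (11). Then $|f_k|\le Cn^{3\eta}$ and $|f_k'|\le C$.

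Let $\bar f_k(x)=\mathbb Ef_k(bd_kY_k+x)$ and $F_x(t)=e^{\mathrm itx}h_k(0)/h_k(t)$. Since $P(bY_k\ne Z_k)=O(1/n)$, (11) gives
$$\bar f_k(x)=\frac1\omega\operatorname{Im}\sum_jc_jF_x(j\omega)+O(n^{-1/2+4\eta}).$$
For $|x|\le n^{2\eta}$, Taylor's theorem shows that $\omega^{-1}\sum_jc_jF_x(j\omega)$ differs from $F_x'(0)$ by $O(\omega^Mn^{2\eta(M+1)})=O(n^{-1+2\eta})$. With $\nu_k=\operatorname{Im}h_k'(0)/h_k(0)$, we obtain
$$\bar f_k(x)=x-\nu_k+O(n^{-1/2+4\eta}),\qquad|x|\le n^{2\eta}.\tag{14}$$

For every $i$ in the given set, retained or not, put
$$\Xi_{ki}=f_k(bd_kY_{ki}+N_{ki})-\bar f_k(N_{ki}).$$
For retained $i$ we have $v_kX_i=bd_kY_{ki}+N_{ki}$. By (14), w.h.p.
$$T_{ki}=bd_kY_{ki}+\nu_k-\Xi_{ki}+O(n^{-1/2+4\eta})$$
for all $k$ and all $i\in I'$. The matrix of remainders has norm $O(n^{1/2+4\eta})$. It remains to bound $\|\Xi\|$.

The columns of $\Xi$ are i.i.d., and we drop the index $i$. Let $\Xi_k^{(l)}$ be $\Xi_k$ with $Y_l$ replaced by zero. For $l\ne k$, both $\Xi_k$ and $\Xi_k^{(l)}$ have mean zero when integrated over $Y_k$ alone. Since $\Xi_l^{(k)}$ does not depend on $Y_k$, and symmetrically with $k$ and $l$ exchanged,
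$$\mathbb E\,\Xi_k\Xi_l=\mathbb E(\Xi_k-\Xi_k^{(l)})(\Xi_l-\Xi_l^{(k)}).$$
The Lipschitz bound gives $|\Xi_k-\Xi_k^{(l)}|\le Cb|W_{kl}Y_l|\le n^{2\eta}|Y_l|$. By Proposition 2.1(i),
$$|\mathbb E\,\Xi_k\Xi_l|\le n^{4\eta}(\mathbb E|Y_k|)^2=O(n^{-1+4\eta}).$$
The entries of $\Xi$ are $O(n^{3\eta})$. Each column is therefore centered, has norm $O(n^{1/2+3\eta})$, and has a covariance matrix of norm $O(n^{6\eta})$. Lemma A.2, with one summand for each column, gives $\|\Xi\|\preceq n^{1/2+3\eta}$. ∎

### C.4. Proof of Theorem 3.1

Choose $\eta>0$ with $7\eta<\min(\varepsilon,\,1/\alpha-1/2,\,1/4)$, and an integer $G$ with $1-1/G>y$. Divide the observations other than $X_n$ into $G$ folds of nearly equal size.

For each fold $g$, the observations outside it provide a set $\mathcal M$ and all the required blocks. Use them to compute $V^{(g)}$ by Proposition 3.2. Then, conditionally on $V^{(g)}$ and with one more block outside the fold, compute $\ell_k^{(g)}$ and $f_k^{(g)}$ by Proposition 3.3. Finally, form $T^{(g)}$ on the retained part of fold $g$. Since $G$ is fixed, all conclusions hold simultaneously w.h.p.

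We next align the folds. By (3),
$$\|v_k^{(g)}-d_k^{(g)}e_k^\top A^{-1}\|=O(\rho n^\eta).$$
By (b), the lines spanned by distinct rows of $A^{-1}$ make angles bounded away from zero. Matching by the largest absolute cosine therefore puts the rows of every $V^{(g)}$ in the order of $V^{(1)}$. The observable matrices
$$\Lambda_g=\operatorname{diag}\big(\langle v_k^{(1)},v_k^{(g)}\rangle/\|v_k^{(g)}\|^2\big)$$
satisfy $\|\Lambda_gD^{(g)}-D^{(1)}\|=O(\rho n^\eta)$.

Now let $I$ be the set of all retained observations, with the folds as groups. Put
$$F=b^{-1}\big[\Lambda_1T^{(1)},\dots,\Lambda_GT^{(G)}\big].$$
The projection $\Pi$ removes the terms $\nu\mathbf 1^\top$ of Proposition 3.3(ii). Since $\|Y\|\preceq1$ and $b=n^{1/\alpha+o(1)}$, inequality (2) gives
$$\|\operatorname{LS}(F)A-D^{(1)}\|\preceq\|(F-D^{(1)}Y_I)\Pi\|\preceq\rho n^{4\eta}.$$

Let $\Omega=\operatorname{diag}(\ell_k^{(1)})\operatorname{LS}(F)$. By Proposition 3.3(i), w.h.p. there is a signed permutation matrix $O$ with
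$$\big\|\Omega A-|d_1^{(1)}|\,O^\top\big\|=O(r_nn^{6\eta})=o(1).$$
Define $\widehat A=\sqrt p\,\Omega^{-1}/\|\Omega^{-1}\|_F$, and output the identity if any step is undefined. Since $A$ is well conditioned and $\|A\|_F=\sqrt p$, we get $\|\widehat A-AO\|=O(r_nn^{6\eta})$. The bound for $\widehat\Sigma$ follows. ∎

## Appendix D: Proofs of the lower bounds

For positive definite $A,A'$ and $\Delta=A-A'$, we have $A^2-A'^2=A\Delta+\Delta A'$. Taking the inner product with $\Delta$ gives
$$\|A^2-A'^2\|_F\ge\{\lambda_{\min}(A)+\lambda_{\min}(A')\}\|A-A'\|_F.\tag{15}$$
For a symmetric matrix $M$, put
$$A(M)=\sqrt p\,(I+\delta M)/\|I+\delta M\|_F.$$
We always take $\delta\le\delta_1/\sqrt p$, where $\delta_1$ is a small constant. Then $A(M)$ is positive definite and belongs to $\mathcal A_p$ whenever $\|M\|\le3\sqrt p$.

### D.1. Proof of Theorem 3.2(i)

Let $G$ be a standard Gaussian element of the space of symmetric matrices with the Frobenius inner product, independent of the $Z_i$. W.h.p. $\|G\|\le3\sqrt p$. Consider the subspace
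$$\mathcal S=\{M=M^\top:\ \operatorname{tr}M=0,\ MZ_1=\dots=MZ_n=0\}.$$
Its dimension is at least $(p-n)(p-n+1)/2-1$, which is of order $p^2$.

Let $G'=G-2\operatorname{Proj}_{\mathcal S}G$. Conditionally on the $Z_i$, the matrix $G'$ has the same law as $G$. It also has the same trace and Frobenius norm as $G$, and $G'Z_i=GZ_i$ for all $i$. Hence $A(G)$ and $A(G')$ produce identical data.

W.h.p. $\|G-G'\|_F$ is of order $p$. Take $\delta=\delta_1/\sqrt p$. By (15), the two shape matrices are at Frobenius distance at least $2c_0\sqrt p$, for a constant $c_0>0$. Every estimator is at distance at least $c_0\sqrt p$ from one of them. By symmetry, its loss under the prior $A(G)$ is at least $c_0$ with probability at least $1/2-o(1)$. This prior is concentrated on the permitted class up to mass $o(1)$. ∎

### D.2. Proof of Theorem 3.2(ii) and (iii)

We use Assouad's method. Let $\mathsf H^2$ denote squared Hellinger distance, which is subadditive over products. Smoothness gives $\mathsf H^2(Z,Z+t)\le Ct^2$ for all $t$, and $\mathsf H^2(Z,(1+t)Z)\le Ct^2$ for $|t|\le1/2$.

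Let $\|v\|=O(\delta)$. The map $I+ve_l^\top$ first shifts the coordinates other than $l$ by multiples of coordinate $l$, and then rescales coordinate $l$. Conditioning on coordinate $l$ in the first operation, and using the triangle inequality, we get
$$\mathsf H^2\big(Z_1,(I+ve_l^\top)Z_1\big)\le C\{\mathbb E\min(1,\delta^2Z^2)+\delta^2\}.\tag{16}$$

Let $M_\sigma$ be symmetric, with zero diagonal and independent uniform signs $\sigma_{kl}$ above the diagonal. The norm $\|I+\delta M_\sigma\|_F$ does not depend on $\sigma$. Call $\sigma$ *admissible* if $\|M_\sigma\|\le3\sqrt p$; this holds w.h.p.

Flipping one sign of an admissible $\sigma$ changes two entries of $I+\delta M_\sigma$. Each change is a right multiplication by a matrix of the form in (16). Take
$$\delta=\delta_1/\sqrt p\ \text{ in case (ii)},\qquad\delta=n^{-1/\alpha-\varepsilon/2}\ \text{ in case (iii)}.$$
In case (ii), $n$ times the right side of (16) is $O(\delta_1^2)$. In case (iii) it tends to zero, by Lemma A.1. So, for small $\delta_1$, the total variation distance between the laws of the sample before and after the flip is at most $1/2$.

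Given $\widehat\Sigma$, let $\widehat\sigma$ be the admissible sign array for which $A(M_{\widehat\sigma})^2$ is nearest to $\widehat\Sigma$ in Frobenius norm. The total variation bound shows that each sign is estimated wrongly with probability at least $1/4-o(1)$. Hence, with probability at least $1/7-o(1)$, $\sigma$ is admissible and at least one eighth of the signs are wrong. On this event, (15) gives
$$p^{-1/2}\|\widehat\Sigma-\Sigma\|_F\ge\tfrac12p^{-1/2}\|A(M_{\widehat\sigma})^2-A(M_\sigma)^2\|_F\ge\delta\sqrt p/C.$$
This proves (ii), and it proves (iii) when $r_n=\rho$.

When $r_n=n^{-1/2}$, repeat the argument with $\delta=\delta_1/\sqrt p$ and
$$M_\sigma=\operatorname{diag}(\sigma_1,-\sigma_1,\sigma_2,-\sigma_2,\dots),$$
with last entry zero if $p$ is odd. A flip now only rescales two coordinates, at a cost of $O(\delta^2)$ in squared Hellinger distance per observation. The resulting lower bound on the loss is $\delta/C$, which is of order $n^{-1/2}$. ∎

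## References

Adamczak, R. (2016). A note on the sample complexity of the Er-SpUD algorithm by Spielman, Wang and Wright for exact recovery of sparsely used dictionaries. *J. Mach. Learn. Res.* 17.

Agarwal, A., Anandkumar, A. and Netrapalli, P. (2017). A clustering approach to learning sparsely used overcomplete dictionaries. *IEEE Trans. Inform. Theory* 63.

Anderson, J., Goyal, N., Nandi, A. and Rademacher, L. (2015). Heavy-tailed independent component analysis. arXiv:1509.00727.

Arora, S., Ge, R. and Moitra, A. (2014). New algorithms for learning incoherent and overcomplete dictionaries. *Proc. COLT*.

Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1989). *Regular Variation*. Cambridge University Press.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34. arXiv:2201.05142.

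Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.

Charikar, M., Chen, K. and Farach-Colton, M. (2002). Finding frequent items in data streams. *Proc. ICALP*.

Chen, H., Pan, G. and Wang, C. (2026). Phase transition of Schott's statistic for high-dimensional heavy-tailed data. arXiv:2606.12943.

Chen, H. and Wang, C. (2025). Spectral analysis of spatial-sign covariance matrices for heavy-tailed data with dependence. arXiv:2502.10943.

El Karoui, N. (2008). Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Ann. Statist.* 36.

Han, Y. (2024). The smallest singular value for rectangular random matrices with Lévy entries. arXiv:2412.06246.

Heiny, J. and Yao, J. (2022). Limiting distributions for eigenvalues of sample correlation matrices from heavy-tailed populations. *Ann. Statist.* 50.

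Jacod, J. and Todorov, V. (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. *Ann. Statist.* 42.

Li, W., Wang, Q., Yao, J. and Zhou, W. (2022). On eigenvalues of a high-dimensional spatial-sign covariance matrix. *Bernoulli* 28.

Li, Y., Lin, Z., Liu, Y., Xie, J. and Zhao, H. (2026). Staircase phase transitions for the extreme eigenvalues of heavy-tailed sample correlation matrices. arXiv:2610.06731.

Locantore, N. et al. (1999). Robust principal component analysis for functional data. *Test* 8.

Marčenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR Sb.* 1.

Pitman, E. J. G. (1968). On the behaviour of the characteristic function of a probability distribution in the neighbourhood of the origin. *J. Austral. Math. Soc.* 8.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* 14.

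Shereshevski, Y., Yeredor, A. and Messer, H. (2001). Super-efficiency in blind signal separation of symmetric heavy-tailed sources. *Proc. IEEE Workshop on Statistical Signal Processing*.

Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* 55.

Spielman, D., Wang, H. and Wright, J. (2012). Exact recovery of sparsely-used dictionaries. *Proc. COLT*.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21.

Tikhomirov, K. (2016). The smallest singular value of random rectangular matrices with no moment assumptions on entries. *Israel J. Math.* 212. arXiv:1409.7975.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
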